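# Margin vs Discrepancy without Grothendieck's Inequality

Claude

*Autonomous unpublished manuscript*

Linial and Shraibman proved that the margin of a sign matrix lies between its discrepancy and eight times its discrepancy. We prove this theorem directly from the definitions, with one short argument for each inequality. The proof uses neither Grothendieck's inequality, nor factorization norms, nor a duality theorem, and it replaces the constant $8$ by $2\pi$.

A separate construction shows that the constant $2\pi$ is best possible.

## 1. Introduction

The margin of a sign matrix measures how well a class of functions can be represented by linear classifiers. Its discrepancy is a basic source of lower bounds in communication complexity. The main theorem of Linial and Shraibman [9] is that the two parameters agree up to a constant:

$$\operatorname{disc}(A)\leqslant m(A)\leqslant 8\operatorname{disc}(A). \tag{1.1}$$

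This equivalence is now a standard tool (*e.g.*, [2, 4]), and Sherstov [14] treats it for partial matrices as well.

We first recall how (1.1) is proved in [9]. An auxiliary margin is defined, in which only sign vectors are allowed. It is compared with $m(A)$ by means of Grothendieck's inequality and the description of margin in terms of the $\gamma_2$ norm [8]. Linear programming duality identifies it with a minimum of $\ell_\infty\to\ell_1$ norms, and these norms are then compared with discrepancy. The resulting constant is $4K_G$, where $K_G$ is Grothendieck's constant. Since $K_G>1.676$ (see [7]), this exceeds $6.7$.

Here we pass between vectors and rectangles with no intermediate parameter, and obtain the following.

**Theorem 3.1.** *Every sign matrix $A$ satisfies*

$$\operatorname{disc}(A)\leqslant m(A)\leqslant 2\pi\operatorname{disc}(A).$$

Both devices in the proof are classical. For the right inequality we cut the vectors by a random hyperplane and compute an angle. The computation is known as Sheppard's formula, and is familiar from Goemans and Williamson [3]. Random projections were applied to large margin embeddings already in [1].

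The closest earlier argument is a remark of Rothvoß [13, Section 4], who uses one random hyperplane to show that $\operatorname{disc}(A)\geqslant 1/(14\sqrt{\operatorname{rank}(A)})$. Read with the margin in place of $1/\sqrt{\operatorname{rank}(A)}$, his argument gives $m(A)\leqslant14\operatorname{disc}(A)$, a weaker form of one half of (1.1). Our Lemma 3.2 is a refinement of that remark. We subtract two rectangles, so that the positive and negative entries need no separate estimates and all of them contribute to the bound.

For the left inequality we minimize a sum of squares. This is the nearest-point argument behind the minimax theorem [10], applied directly to rectangles.

Our contribution to the proof is thus the observation that these two steps, suitably arranged, give the whole of (1.1). They also give the right constant, which to our knowledge had not been determined.

**Theorem 4.1.** *The supremum of $m(A)/\operatorname{disc}(A)$ over all sign matrices $A$ is $2\pi$.*

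Section 2 gives the definitions, and Section 3 contains the entire proof of Theorem 3.1. Theorem 4.1 is proved in Section 4, which a reader interested only in (1.1) may skip. Section 5 has some closing comments.

## 2. Background and notation

**Basic notation.** Throughout, $A=(a_{ij})$ is an $m\times n$ matrix with entries $\pm1$. Norms of vectors are Euclidean. A *rectangle* is a set $S\times T$ with $S\subset[m]$ and $T\subset[n]$, and $\mathbf 1_S$ is the indicator vector of $S$.

**Margin.** The *margin* $m(A)$ is the supremum of the numbers $\gamma>0$ for which there are unit vectors $x_1,\dots,x_m,y_1,\dots,y_n\in\mathbb R^{m+n}$ with

$$a_{ij}\langle x_i,y_j\rangle\geqslant\gamma\quad\text{for all } i,j. \tag{2.1}$$

This is the definition of [9] with the vectors normalized. To show that $m(A)\geqslant\gamma>0$, it suffices to satisfy (2.1) with vectors of length at most $1$ in any dimension. Indeed, such vectors span at most $m+n$ dimensions, and normalizing them preserves (2.1).

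**Discrepancy.** For a probability measure $P=(p_{ij})$ on the entries of $A$, write

$$\sigma_P(S,T)=\sum_{i\in S,\,j\in T}p_{ij}a_{ij}.$$

Then $\operatorname{disc}_P(A)=\max_{S,T}|\sigma_P(S,T)|$, and the *discrepancy* is $\operatorname{disc}(A)=\min_P\operatorname{disc}_P(A)$. Rectangles with a single entry show that $\operatorname{disc}(A)\geqslant1/(mn)>0$.

## 3. Vectors give rectangles and rectangles give vectors

**Theorem 3.1.** *Every sign matrix $A$ satisfies*

$$\operatorname{disc}(A)\leqslant m(A)\leqslant 2\pi\operatorname{disc}(A).$$

### 3.1. Proof of Theorem 3.1

We prove the right inequality first and then the left one.

**Lemma 3.2.** *$m(A)\leqslant2\pi\operatorname{disc}_P(A)$ for every probability measure $P$.*

**Proof.** Let $x_i,y_j$ be unit vectors satisfying (2.1). Choose a unit vector $g$ uniformly at random, and put

$$S=\{i:\langle g,x_i\rangle>0\},\qquad T=\{j:\langle g,y_j\rangle>0\}.$$

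Fix $i,j$, and let $\alpha$ be the angle between $x_i$ and $y_j$. The projection of $g$ on a plane containing both vectors has a uniformly distributed direction. The events $i\in S$ and $j\in T$ correspond to two half-circles of directions, which overlap in an arc of length $\pi-\alpha$. Hence

$$\Pr(i\in S,\,j\in T)-\Pr(i\in S,\,j\notin T)=\frac{\pi-\alpha}{2\pi}-\frac{\alpha}{2\pi}=\frac1\pi\arcsin\langle x_i,y_j\rangle .$$

Multiply by $p_{ij}a_{ij}$ and sum. Since $\arcsin$ is odd and $\arcsin t\geqslant t$ on $[0,1]$,

$$2\operatorname{disc}_P(A)\geqslant\mathbb E\big[\sigma_P(S,T)-\sigma_P(S,T^c)\big]=\frac1\pi\sum_{i,j}p_{ij}\arcsin\big(a_{ij}\langle x_i,y_j\rangle\big)\geqslant\frac\gamma\pi. \qquad\square$$

**Remark.** Grothendieck's inequality has to handle arbitrary coefficients, for which $\arcsin t$ cannot be compared with $t$ term by term. Here each coefficient $p_{ij}a_{ij}$ agrees in sign with its inner product, so that difficulty does not arise.

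**Lemma 3.3.** *$\operatorname{disc}(A)\leqslant m(A)$.*

**Proof.** Let $\delta=\operatorname{disc}(A)$, and let $(u_k,v_k)$ run over all pairs $(\pm\mathbf 1_S,\mathbf 1_T)$. A probability vector $q=(q_k)$ defines vectors

$$x_i=\big(\sqrt{q_k}\,u_k(i)\big)_k,\qquad y_j=\big(\sqrt{q_k}\,v_k(j)\big)_k$$

of length at most $1$. Put

$$b_{ij}=a_{ij}\langle x_i,y_j\rangle=\sum_kq_k\,a_{ij}u_k(i)v_k(j),\qquad w_{ij}=\max\{\delta-b_{ij},0\},$$

and choose $q$ to minimize $\sum w_{ij}^2$. If $w=0$, then (2.1) holds with $\gamma=\delta$ and we are done.

Otherwise, apply the definition of $\delta$ to the probability measure proportional to $w$. This gives an index $k$ with

$$\sum w_{ij}\,a_{ij}u_k(i)v_k(j)\geqslant\delta\sum w_{ij}>\sum w_{ij}b_{ij},$$

where the last step holds because $b_{ij}<\delta$ whenever $w_{ij}>0$. Move $q$ along the segment towards the point mass at $k$. The initial derivative of $\sum w_{ij}^2$ is

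$$-2\sum w_{ij}\big(a_{ij}u_k(i)v_k(j)-b_{ij}\big)<0,$$

contrary to the choice of $q$. $\square$

This proves Theorem 3.1 and, since $2\pi<8$, also (1.1).

## 4. The constants are best possible

The all-ones matrix has margin and discrepancy $1$, so the left constant in Theorem 3.1 cannot be improved. We now show the same for the right one.

**Theorem 4.1.** *The supremum of $m(A)/\operatorname{disc}(A)$ over all sign matrices $A$ is $2\pi$.*

The examples are thresholds of inner products of integer vectors, a type of matrix whose discrepancy was studied in [5]. Integrality provides the margin. To make the discrepancy small we let the vectors imitate Gaussian ones, as in Grothendieck's bound $K_G\geqslant\pi/2$ (see [11]).

Call $V\subset\mathbb Z^k$, with $k\geqslant3$, *admissible* if it consists of all signed permutations of one vector that has both $0$ and $1$ among its coordinates. We write $r$ for the common length of the vectors in $V$. In the next two lemmas, $x$ and $y$ are independent and uniform in $V^d\subset\mathbb Z^{kd}$. For $S\subset V^d$ we put $\mu(S)=\mathbb E[\mathbf 1_S(x)\,x]$. By symmetry $x$ has mean zero and covariance $(r^2/k)I$, so $\|\mu(S)\|^2\leqslant r^2/k$.

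**Lemma 4.2.** *For every $\epsilon>0$ there is an admissible $V$ such that, for all $d$ and all $S\subset V^d$,*

$$\|\mu(S)\|^2\leqslant(1+\epsilon)\frac{r^2}{2\pi k}.$$

**Proof.** Fix $0<\eta<1$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. We first find $s$, $k$ and $V$ with

$$\mathbb E\operatorname{dist}(sg,V)^2\leqslant\eta^2s^2k. \tag{4.1}$$

Obtain $\xi$ by rounding each coordinate of $sg$ to the nearest integer in $[-s^2,s^2]$. Fix an integer $s$ so large that $\mathbb E\|sg-\xi\|^2\leqslant\eta^2s^2k/4$. This condition does not depend on $k$.

Let $V$ be generated by a vector with $\lfloor k\Pr(\xi_1=l)\rfloor$ coordinates equal to $l$ for each $l\ne0$, and zeros elsewhere. By the law of large numbers, $\xi$ can be moved into $V$ by changing an expected number $o(k)$ of coordinates, each by at most $2s^2$. Thus for large $k$ the set $V$ is admissible and (4.1) holds.

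Let $v$ be the almost surely unique point of $V$ nearest to $sg$. The law of $(g,v)$ is invariant under signed permutations. Hence $v$ is uniform in $V$, and $v-sg$ has mean zero and covariance $\lambda I$, with $\lambda\leqslant\eta^2s^2$ by (4.1). The triangle inequality in $L_2$ also gives $r\geqslant(1-\eta)s\sqrt k$.

Taking $d$ independent copies, we may write $x=sG+E$, where $G$ is standard Gaussian and $E$ has mean zero and covariance $\lambda I$. Since $x$ is symmetric, every unit vector $z$ satisfies

$$\langle\mu(S),z\rangle\leqslant\tfrac12\mathbb E|\langle x,z\rangle|\leqslant\frac s2\Big(\sqrt{2/\pi}+\eta\Big)\leqslant\frac{r}{2\sqrt k}\cdot\frac{\sqrt{2/\pi}+\eta}{1-\eta}.$$

A small enough $\eta$ gives the claim. $\square$

The second lemma compares two consecutive values of the inner product on a rectangle. We use Fourier inversion, as Rao and Yehudayoff [12] do for sign vectors.

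**Lemma 4.3.** *Fix an admissible $V$. For $t\in\{0,1\}$, let $P_t$ be the law of $(x,y)$ conditioned on $\langle x,y\rangle=t$. These laws are defined for large $d$, and uniformly in $S,T\subset V^d$,*

$$P_1(S\times T)-P_0(S\times T)=\frac{k}{r^4d}\langle\mu(S),\mu(T)\rangle+o(1/d).$$

**Proof.** All implied constants depend only on $V$. Let $u,v$ be independent and uniform in $V$, and let $\tau=\mathbb E\langle u,v\rangle^2=r^4/k$. The function

$$\varphi(\theta)=\mathbb E\,e^{\mathrm i\theta\langle u,v\rangle}=1-\tau\theta^2/2+O(\theta^4)$$

is real and even. Let $K_\theta$ and $L$ be the operators on $L_2(V)$, with the uniform probability measure, whose kernels are $e^{\mathrm i\theta\langle u,v\rangle}$ and $\langle u,v\rangle$.

Signed permutations act transitively on $V$, so each row and column of the first kernel has average $\varphi(\theta)$. Therefore $K_\theta$ multiplies constants by $\varphi(\theta)$ and preserves the space of mean-zero functions. By Taylor expansion, its restriction to that space is $Q_\theta=\mathrm i\theta L+O(\theta^2)$.

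We claim that for some $c>0$,

$$\|K_\theta\|\leqslant e^{-c\theta^2}\qquad(|\theta|\leqslant\pi). \tag{4.2}$$

Near $0$ this holds because $\|K_\theta\|=\varphi(\theta)$. By compactness it remains to check that $\|K_\theta\|<1$ for $0<|\theta|\leqslant\pi$. The Hilbert–Schmidt norm of $K_\theta$ is $1$, so it suffices to show that its rank exceeds $1$. By exchanging a coordinate $0$ with a coordinate $1$, we find $u,u',v,v'\in V$ with $u-u'=e_1-e_2$ and $v-v'=e_1-e_3$. The corresponding $2\times2$ minor of the kernel has modulus $|e^{\mathrm i\theta}-1|\ne0$. This proves (4.2).

Put $f=\mathbf 1_S$, $h=\mathbf 1_T$ and $\beta=\langle\mu(S),\mu(T)\rangle=O(1)$. Take the orthogonal decomposition $f=\sum_{U\subset[d]}f_U$ of Hoeffding [6], in which $f_U$ depends only on the blocks in $U$ and has mean zero in each of them. Decompose $h$ likewise. Then

$$F(\theta):=\mathbb E\big[f(x)h(y)e^{\mathrm i\theta\langle x,y\rangle}\big]=\sum_U\varphi(\theta)^{d-|U|}\,\mathbb E\big[f_U\cdot Q_\theta^{\otimes U}h_U\big].$$

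By Cauchy–Schwarz, $\sum_U\|f_U\|_2\|h_U\|_2\leqslant1$. The $l$th block of $\mu(S)$ is $\mathbb E[f_{\{l\}}(u)u]$, and similarly for $\mu(T)$, so $\sum_l\mathbb E[f_{\{l\}}\cdot Lh_{\{l\}}]=\beta$. When $|U|\geqslant2$, we bound two factors $Q_\theta$ by $O(|\theta|)$ and the other $d-2$ factors by (4.2). This gives

$$F(\theta)=\varphi(\theta)^d\,\mathbb Ef\,\mathbb Eh+\mathrm i\theta\beta\,\varphi(\theta)^{d-1}+O\big(\theta^2e^{-cd\theta^2}\big). \tag{4.3}$$

Write $\int$ for the average over $\theta\in[-\pi,\pi]$, and let $\rho_t=\Pr(\langle x,y\rangle=t)$. By Fourier inversion,

$$\rho_t=\int e^{-\mathrm it\theta}\varphi^d,\qquad\rho_tP_t(S\times T)=\int e^{-\mathrm it\theta}F.$$

Rescaling $\theta$ by $\sqrt d$ and using dominated convergence, which (4.2) justifies, we get

$$\rho_0\sim(2\pi\tau d)^{-1/2},\qquad\int\theta^2\varphi^{d-1}\sim\frac{\rho_0}{\tau d},\qquad\rho_0-\rho_1=\int(1-\cos\theta)\varphi^d=O(d^{-3/2}).$$

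In particular $\rho_0,\rho_1>0$ for large $d$. The function $\psi(\theta)=e^{-\mathrm i\theta}-\rho_1/\rho_0$ satisfies $\int\psi\varphi^d=0$ and $\psi(\theta)=-\mathrm i\theta+O(\theta^2+1/d)$. By (4.3),

$$\rho_1\big(P_1(S\times T)-P_0(S\times T)\big)=\int\psi F=\beta\int\theta^2\varphi^{d-1}+O\Big(\int\big(|\theta|^3+|\theta|/d\big)e^{-cd\theta^2}\Big).$$

The error term is $O(d^{-2})$. Division by $\rho_1\sim\rho_0$ gives $\beta/(\tau d)+o(1/d)$, as required. $\square$

**Proof of Theorem 4.1.** Take $V$ from Lemma 4.2, and let $A$ be the sign matrix with entries

$$a_{xy}=\operatorname{sign}(2\langle x,y\rangle-1),\qquad x,y\in V^d.$$

The vectors $(\sqrt2\,x,1)$ and $(\sqrt2\,y,-1)$ have squared length $2dr^2+1$, and their inner product is the odd integer $2\langle x,y\rangle-1$. Hence $m(A)\geqslant1/(2dr^2+1)$.

On the other hand, $A$ equals $1$ on the support of $P_1$ and $-1$ on that of $P_0$. With $P=(P_0+P_1)/2$, Lemmas 4.2 and 4.3 give

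$$\operatorname{disc}(A)\leqslant\operatorname{disc}_P(A)\leqslant\frac12\cdot\frac{k}{r^4d}\cdot\frac{(1+\epsilon)r^2}{2\pi k}+o(1/d)=\frac{1+\epsilon+o(1)}{2\pi\cdot2dr^2}.$$

Letting $d\to\infty$ and then $\epsilon\to0$ shows that the supremum is at least $2\pi$. By Theorem 3.1 it is at most $2\pi$. $\square$

## 5. Discussion and open problems

The proof of Lemma 3.2 gives slightly more than was stated, namely $\arcsin m(A)\leqslant2\pi\operatorname{disc}(A)$. Both arguments of Section 3 also apply to partial sign matrices, once the measures, the sums and condition (2.1) are restricted to the specified entries.

The matrices of Section 4 have margin tending to zero, whereas our example of equality in the left inequality has margin $1$. We do not know the smallest limiting value of $m(A)/\operatorname{disc}(A)$ as $m(A)\to0$.

## References

[1] Ben-David, S., Eiron, N. and Simon, H. U. (2002) Limitations of learning via embeddings in Euclidean half spaces. *J. Machine Learning Research* **3** 441–461.

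[2] Blondal, A., Hatami, H., Hatami, P., Lalov, C. and Tretiak, S. (2025) Borsuk–Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294.

[3] Goemans, M. X. and Williamson, D. P. (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. Assoc. Comput. Mach.* **42** 1115–1145.

[4] Göös, M., Harms, N., Imbach, V. and Sokolov, D. (2025) Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022.

[5] Hatami, H., Hosseini, K. and Lovett, S. (2020) Sign rank vs discrepancy. In *Proc. 35th Computational Complexity Conference*.

[6] Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[7] Jones, C. and Malavolta, G. (2026) The Grothendieck constant is strictly larger than Davie–Reeds' bound. arXiv:2603.30039.

[8] Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007) Complexity measures of sign matrices. *Combinatorica* **27** 439–463.

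[9] Linial, N. and Shraibman, A. (2009) Learning complexity vs communication complexity. *Combin. Probab. Comput.* **18** 227–245.

[10] von Neumann, J. and Morgenstern, O. (1944) *Theory of Games and Economic Behavior*, Princeton University Press.

[11] Pisier, G. (2012) Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49** 237–323.

[12] Rao, A. and Yehudayoff, A. (2022) Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374.

[13] Rothvoß, T. (2014) A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

[14] Sherstov, A. A. (2026) Optimal XOR lemmas for information complexity. arXiv:2611.30432.
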